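# Online Portfolio Selection for Every Concave Utility Based on Chained Weak Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract** The *weak aggregating algorithm* (WAA) accepts general concave gain functions, but its application to portfolios by Zhang and Yang uses the logarithm. In this paper, the investor scores each day's return with an arbitrary nonconstant, concave, nondecreasing utility $u$. She competes with the *best constant rebalanced portfolio* on $N\ge2$ stocks over $T\ge N$ days. We first consider the unrestricted market. There the minimax regret is finite exactly when $\sup_y yu'(y)<\infty$. In that case an explicit formula in $u$ determines it up to absolute constants when $T\le Ne^N$, and up to a factor $O(\ln\ln(T/N))$ for longer horizons. We then consider power utility with relative risk aversion $\gamma>1$, when the largest price relative of each day is 1. For $T/N$ sufficiently large and at most $e^N$, the minimax regret has order $N^\gamma(T/N)^{1-1/\gamma}(\ln\ln(T/N))^{1/\gamma}$, with constants depending only on $\gamma$. The upper bounds come from a chained WAA that uses several learning rates at once. It is tuned to $u$ and $T$, and we make no claim of computational efficiency.

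**Keywords** Online portfolio selection · Concave utility · Minimax regret · Weak aggregating algorithm

## 1 Introduction

Cover (1991) showed that an investor who assumes nothing about prices can match the growth rate of the *best constant rebalanced portfolio* (BCRP). The price of this guarantee is known: on $N$ stocks over $T\ge2N$ days, the optimal regret in logarithmic wealth has order $N\ln(T/N)$ (Cover and Ordentlich 1996; Ordentlich and Cover 1998). These results score each day's return by its logarithm, and so describe one attitude to risk. An investor may instead care about shortfall below a target, or have a power utility.

Zhang and Yang (2016) applied the *weak aggregating algorithm* (WAA) of Kalnishkan and Vyugin (2008) to constant rebalanced portfolios. Their strategy WAAC is Cover's mixture with each wealth raised to the power $1/\sqrt t$. They state regret bounds of order $\sqrt T\ln T$ for price relatives bounded away from zero, and of order $T^{3/4}$ for a smoothed variant in general. For the logarithm, Cover's exponent 1 has the better worst-case guarantee. The advantage of the WAA is that it does not need the logarithm. This raises two questions. Which investors have a universal portfolio, and what does it cost each of them?

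In this paper, we answer the first question for the unrestricted market, and we answer the second up to constant factors for all horizons $N\le T\le Ne^N$. The cost is governed by how close the utility comes to being linear on intervals of each relative length. Logarithmic regret is possible only for exp-concave utilities, and many other rates occur. For example, $u(y)=\tanh y$ has minimax regret of order $N^{3/4}T^{1/4}(\ln\ln(T/N))^{3/4}$ when $16N\le T\le Ne^N$. We also treat power utilities more risk averse than the logarithm, in the normalized market of Zhang and Yang. There the doubly logarithmic factor is again necessary for large $T/N\le e^N$.

Section 2 fixes the notation and reviews related work. Section 3 describes the chained WAA. Section 4 proves the upper and lower bounds for a general utility, and Sect. 5 does so for power utility. Section 6 works out examples, and Sect. 7 concludes.

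## 2 Notation and Literature Review

The set of portfolios on $N\ge2$ stocks is $\mathbf B=\{\mathbf b:b^i\ge0,\ \sum_ib^i=1\}$. A vector of price relatives is a nonzero $\mathbf x\in[0,\infty)^N$, and $\bar x=\frac1N\sum_ix^i$ is its average. We consider the markets

$$\Omega_a=\{\mathbf x:\ x^i\ge a\bar x\text{ for all }i\}\quad(0\le a\le1/2),\qquad \Omega_*=\{\mathbf x:\ \max_ix^i=1\}.$$

Thus $\Omega_0$ is the unrestricted market. The market $\Omega_*$ is the one in Theorem 4 of Zhang and Yang (2016).

A *utility* is a nonconstant, concave, nondecreasing function $u:(0,\infty)\to\mathbb R$. We write $u'$ for its right derivative and set $u(0)=u(0+)\ge-\infty$. On day $t$, a deterministic strategy chooses $\mathbf b_t$ from $\mathbf x_1,\dots,\mathbf x_{t-1}$. The cumulative gains of the strategy and of the *constant rebalanced portfolio* (CRP) $\mathbf b$ are

$$G_T=\sum_{t=1}^Tu(\mathbf b_t\cdot\mathbf x_t),\qquad G_T(\mathbf b)=\sum_{t=1}^Tu(\mathbf b\cdot\mathbf x_t).$$

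The *regret* is $\max_{\mathbf b}G_T(\mathbf b)-G_T$. The *minimax regret* $V(\Omega)$ is the infimum, over strategies, of the supremum of the regret over $\mathbf x_1,\dots,\mathbf x_T\in\Omega$.

Throughout, we put

$$n=T/N\ge1,\qquad \varphi(L)=\ln\ln(16L)\quad(L\ge1),$$

so that $\varphi\ge1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless a subscript shows a dependence.

For the logarithm, much recent work concerns running time (e.g., Jézéquel et al. 2022). If $e^{\eta u}$ is concave for some $\eta>0$, then $u$ is called *exp-concave*, and Hazan et al. (2007) give regret $O(\eta^{-1}N\ln T)$. Levina et al. (2010) analyze the WAA for bounded gains and a continuum of experts. Rokhlin (2020) studies general utilities of the one-day return in i.i.d. markets.

Several works relate regret to curvature. Abernethy et al. (2009) show that flatness and curvature lead to rates $\sqrt T$ and $\ln T$, respectively. The algorithm of van Erven and Koolen (2016) adapts to curvature when gradients are bounded. Rakhlin and Sridharan (2015) obtain intermediate rates in online regression under Lipschitz and uniform convexity conditions. Audibert (2009) obtains such rates in statistical aggregation. A recent preprint (arXiv:2612.25866) treats proper scoring rules against a constant forecast, with sharp rates under regular variation. We know of no earlier result that gives the minimax regret against BCRP for every concave utility, or for power utility with $\gamma>1$ when price relatives may vanish.

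We use several existing ideas.

- Chaining is used in online prediction by Cesa-Bianchi and Lugosi (2001) and Gaillard and Gerchinovitz (2015). Bubeck et al. (2018) use weighted entropies on a tree.
- The bound $\ln(1+s)\ge s-s^2$ is used as in Cesa-Bianchi et al. (2007).
- Mixing with the uniform portfolio is due to Helmbold et al. (1998).
- Our lower bounds build on the blocks of random signs of Ben-David et al. (2009) and the halving arguments of Littlestone (1988).

## 3 The Chained WAA for the Online Portfolio Selection Problem

The experts are the CRPs in the grid

$$\Theta=\{\mathbf b\in\mathbf B:\ (T+N)b^i\text{ is a positive integer for all }i\}.$$

We have $\ln|\Theta|\lesssim N\ln(2n)$. Since $\sum_i(\lfloor Tb^i\rfloor+1)\le T+N$, every $\mathbf b\in\mathbf B$ has a $\mathbf b'\in\Theta$ with

$$\mathbf b'\ge(1+1/n)^{-1}\mathbf b\quad\text{coordinatewise.}\tag{1}$$

The parameters of the algorithm are partitions $\mathcal P_1,\dots,\mathcal P_m$ of $\Theta$, temperatures $w_1,\dots,w_m>0$, and a smoothing weight $\beta\in[0,1/2]$. The last partition consists of singletons. For a distribution $p$ on $\Theta$, let $H_j(p)$ be the entropy of the distribution it induces on the cells of $\mathcal P_j$. The pseudo-code is as follows.

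- Set $G_0(\mathbf b)=0$ for all $\mathbf b\in\Theta$.
- On each day $t=1,\dots,T$:
  1. Compute the distribution $p_t$ that maximizes $\mathbb E_pG_{t-1}(\mathbf b)+\sum_jw_jH_j(p)$.
  2. Invest in $\mathbf b_t=(1-\beta)\mathbb E_{p_t}\mathbf b+(\beta/N)\mathbf 1$.
  3. Observe $\mathbf x_t$ and update the cumulative gains.

When $m=1$, we get $p_t\propto e^{G_{t-1}/w_1}$. For $u=\ln$ and $w_1=\sqrt t$, these are the weights of WAAC on the grid.

For a fixed day with price relatives $\mathbf x$, we use the notation

$$\hat y=\mathbf b_t\cdot\mathbf x,\quad g=\hat yu'(\hat y),\quad R=\bar x/\hat y,\quad r(\mathbf b)=\frac{\mathbf b\cdot\mathbf x}{\hat y}-1,\quad z(\mathbf b)=g\,r(\mathbf b).$$

Step 2 gives

$$\mathbb E_{p_t}z=\frac{\beta}{1-\beta}\,g(1-R)\le2\beta g-\beta gR.\tag{2}$$

**Lemma 1** *Suppose that on each day there are a number $c$ and functions $h_j>-w_j$, with $h_j$ constant on the cells of $\mathcal P_j$, such that*

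$$u(\mathbf b\cdot\mathbf x)-u(\hat y)\le c+\sum_jw_j\ln\Big(1+\frac{h_j(\mathbf b)}{w_j}\Big)\quad\text{for all }\mathbf b\in\Theta,\tag{3}$$

*and $c+\mathbb E_{p_t}\sum_jh_j\le\Delta$. Then*

$$\max_{\mathbf b\in\Theta}G_T(\mathbf b)-G_T\le T\Delta+\sum_jw_j\ln|\mathcal P_j|.$$

*Proof* Let $F_{t-1}$ be the maximum in step 1. The maximizer $p_t$ has full support, because $H_m$ has infinite inward slope at the boundary. By the first-order conditions, the objective at any $p$ equals $F_{t-1}-\sum_jw_j\mathrm{KL}_j(p\|p_t)$. Here $\mathrm{KL}_j$ is the relative entropy on the cells of $\mathcal P_j$. Hence

$$F_t-F_{t-1}=\max_p\Big\{\mathbb E_pu(\mathbf b\cdot\mathbf x)-\sum_jw_j\mathrm{KL}_j(p\|p_t)\Big\}.$$

By Jensen's inequality,

$$\mathbb E_p\ln(1+h_j/w_j)-\mathrm{KL}_j(p\|p_t)\le\ln\mathbb E_{p_t}(1+h_j/w_j)\le\mathbb E_{p_t}h_j/w_j.$$

So $F_t-F_{t-1}\le u(\hat y)+\Delta$. Sum over $t$, and use $F_0\le\sum_jw_j\ln|\mathcal P_j|$ and $F_T\ge\max_\Theta G_T(\mathbf b)$. □

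For $k\ge1$ and $0<\alpha\le1$, let $\Pi(k,\alpha)$ be the partition of $\Theta$ by the values of the $N$ integers $\lfloor2^{k+1}\ln(1+Nb^i/\alpha)\rfloor$.

**Lemma 2** *We have $\ln|\Pi(k,\alpha)|\lesssim N(k+\varphi(1/\alpha))$. If $\mathbf b$ and $\mathbf b'$ share a cell, then $|\mathbf b'\cdot\mathbf x-\mathbf b\cdot\mathbf x|\le2^{-k}(\mathbf b\cdot\mathbf x+\alpha\bar x)$.*

*Proof* By concavity of the logarithm, the $N$ integers sum to at most $Nd$, where $d=2^{k+1}\ln(1+1/\alpha)$. There are at most $(e(1+d))^N$ nonnegative integer vectors with this property. Within a cell,

$$|b'^i-b^i|\le(e^{2^{-k-1}}-1)(b^i+\alpha/N)\le2^{-k}(b^i+\alpha/N).$$

Multiply by $x^i$ and sum over $i$. □

## 4 A Strategy for Every Utility and Its Competitive Performance

Put $\Lambda=\sup_{y>0}yu'(y)$, which is positive.

If $\Lambda=\infty$, then $V(\Omega_a)=\infty$. Indeed, let $i$ be the investor's least weighted stock on day 1. Take $\mathbf x_1=\frac y2(\mathbf 1+N\mathbf e^i)\in\Omega_{1/2}$, and $\mathbf x_t=\mathbf 1$ afterwards. The regret is at least $u(3y/2)-u(y)\ge\frac y2u'(3y/2)$, which is unbounded in $y$.

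For the rest of this section, assume $\Lambda<\infty$. A *window* is a pair $(y,\varepsilon)$ with $y>0$ and $0<\varepsilon\le1/2$. We identify it with the interval $[y-\varepsilon y,\,y+\varepsilon y]$. Its *rise* and *defect* are

$$\sigma=\frac{u(y+\varepsilon y)-u(y-\varepsilon y)}2,\qquad\delta=u(y)-\frac{u(y+\varepsilon y)+u(y-\varepsilon y)}2.$$

For $0<\mu\le\Lambda$, $k\ge1$ and $1\le L\le\infty$, define

$$\lambda_k(\mu)=\sup_{y>0,\ \varepsilon\le2^{-k}}\frac{\sigma^2}{\delta+\mu},\qquad A(\mu)=\sum_{k\ge1}\lambda_k(\mu),\qquad D(\mu)=\frac{\Lambda^2}{\mu\lambda_1(\mu)},$$

$$A_L(\mu)=A(\mu)+\lambda_1(\mu)\,\varphi(\min\{D(\mu),L\}),\qquad\Phi(n,L)=\inf_{0<\mu\le\Lambda}\{n\mu+A_L(\mu)\}.\tag{4}$$

We will show that $V(\Omega_0)\asymp N\Phi(n,\infty)$ when $n\le e^N$. We begin with the elementary properties of these quantities.

**Lemma 3**

1. *Every window has $\sigma\le2\Lambda\varepsilon$. Hence $\lambda_k\le4^{1-k}\Lambda^2/\mu$ and $D\ge1$. The functions $\lambda_k$, $A$, $D$ and $A_L$ are continuous and nonincreasing in $\mu$.*
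2. *$\lambda_{k+1}\le\lambda_k\le16\lambda_{k+1}$.*
3. *Suppose $s_1\le u'\le s_2$ on $[v,v+\ell)$, where $0<\ell\le v$. For each $k\ge1$, some window has*
$$\varepsilon\le2^{-k},\qquad s_1\ell2^{-k-1}\le\sigma\le s_2\ell2^{-k-1},\qquad\delta\le(s_2-s_1)\ell4^{-k-1}.$$
4. *For each $k\ge1$, some window has $\varepsilon\le2^{-k}$, $\sigma\ge2^{-k}\Lambda/8$ and $\delta\le4^{-k}\Lambda/4$. Moreover $\lambda_1\ge\Lambda/272$ and $n\mu+A(\mu)\gtrsim\Lambda\ln(2n)$.*
5. *$\Phi(n,L)\le\varphi(L)\Phi(n,1)$ and $\Phi(n,\infty)\lesssim\Phi(n,n)$.*

*Proof* (1) Integrating $u'(s)\le\Lambda/s$ gives $\sigma\le\frac\Lambda2\ln\frac{1+\varepsilon}{1-\varepsilon}\le2\Lambda\varepsilon$. The last assertion holds because $\lambda_k$ and $A$ are nonincreasing, while $\mu\lambda_k$ and $\mu A$ are nondecreasing.

(2) The first inequality is immediate. The left half of a window has rise at least $\sigma/2$, defect at most $\delta$, and relative half-width $\varepsilon/(2-\varepsilon)\le2\varepsilon/3$. Passing to the left half twice gives the second.

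(3) Cut the interval into $2^k$ equal pieces. On the interior of one piece, $u'$ varies by at most $(s_2-s_1)2^{-k}$. That piece is the required window.

(4) Choose $y_0$ with $y_0u'(y_0)\ge\Lambda/2$. Apply (3) on $[y_0/2,y_0)$ with $s_1=\Lambda/(2y_0)$ and $s_2=2\Lambda/y_0$. This gives the window, and hence

$$\lambda_k\ge\frac{\Lambda}{16+64\cdot4^k\mu/\Lambda}.$$

In particular $\lambda_1\ge\Lambda/272$. If exactly $j$ indices $k\ge1$ satisfy $4^k\mu\le\Lambda$, then

$$n\mu+A(\mu)\ge\Lambda(n4^{-j-1}+j/80)\gtrsim\Lambda\ln(2n).$$

(5) The first claim follows from $\varphi\ge1$. For the second, replace $\mu$ by $\mu'=\max\{\mu,\Lambda/n\}$. By (4), $n\mu'\le n\mu+272\lambda_1(\mu)$ and $D(\mu')\le272n$. Thus $A_\infty(\mu')\lesssim A_n(\mu')\le A_n(\mu)$. □

The next lemma takes the place of exp-concavity.

**Lemma 4** *Let $\hat y>0$, $r>-1$, $g=\hat yu'(\hat y)$ and $z=gr$. Put*

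$$Q=z-[u(\hat y(1+r))-u(\hat y)]\ge0,\qquad Z=g\max\{1,1+r\},\qquad w=1024\Lambda.$$

*At least one of the following holds.*

- *(a) $z>0$ and $z-Q\le w\ln(1+z/w)$.*
- *(b) $|z|\le5\Lambda$, and $\min\{|z|,2^{1-k}Z\}^2\le256\lambda_k(\mu)(Q+\mu)$ for all $k\ge1$.*

*Proof* If $z=0$, then (b) holds, so assume $z\ne0$. Let $f(s)=u(\hat y(1+s))-u(\hat y)$. The function $gs-f(s)$ is convex and nonnegative, vanishes at $0$, and equals $Q$ at $r$. So every window between $\hat y$ and $\hat y(1+r)$ has $\delta\le Q$. Fix $k$, and put $h=\min\{|z|,2^{1-k}Z\}$ and $\ell=h/(4g)$.

Suppose $r<0$. Then $|z|\le\Lambda$. The window $s\in[-\ell,0]$ has $\varepsilon\le\ell\le2^{-k}$ and $\sigma\ge g\ell/2=h/8$. This gives (b).

Now suppose $r>0$. For $s>0$ we have $f'(s)\le\min\{g,\Lambda/s\}\le2g/(1+gs/\Lambda)$. Therefore

$$z-Q=f(r)\le2\Lambda\ln(1+z/\Lambda).\tag{5}$$

If $Q\le z/4$, then (5) forces $z\le5\Lambda$. Convexity of $gs-f(s)$ gives $f'\ge g-2Q/r\ge g/2$ on $[0,r/2]$. We have $\ell\le r/4$ and $\ell\le2^{-k-1}(1+r)$. So the window $s\in[r/2-\ell,\,r/2]$ has $\varepsilon\le2\ell/(1+r)\le2^{-k}$ and $\sigma\ge g\ell/4=h/16$. This gives (b).

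If $Q>z/4$ and $z\le w/2$, then $w\ln(1+z/w)\ge z-z^2/(2w)\ge3z/4$, which gives (a).

Finally, if $v=z/w>1/2$, then $1+1024v\le(1+v)^{512}$, and (a) follows from (5). □

**Theorem 1** *Let $u$ be a utility with $\Lambda<\infty$, and let $0\le a\le1/2$ and $T\ge N\ge2$. With suitable parameters, the chained WAA has regret $\lesssim N\Phi(n,1/a)$ on $\Omega_a$, where $1/0=\infty$.*

*Proof* Fix $\mu\in(0,\Lambda]$.

*Step 1: parameters.* Put

$$\beta=\frac\mu{2\Lambda},\qquad K=\lceil\log_2(2n)\rceil,\qquad w_j=2^{11-j}(\lambda_1+\Lambda),\qquad\alpha_j=\max\{a,4^{-j}/D\}.$$

Set $k_1=1$. Given $k_j$, let $k_{j+1}$ be the least $k\in(k_j,K]$ with $1024(\lambda_k+\Lambda)\le w_{j+1}$. If there is none, set $m=j$ and $k_{m+1}=K+1$. Thus

$$w_j\ge1024(\lambda_{k_j}+\Lambda)\quad(1\le j\le m).\tag{6}$$

For $j<m$, let $\mathcal P_j$ be the common refinement of the partitions $\Pi(k_i,\alpha_i)$ with $2\le i\le j+1$.

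*Step 2: one day.* Let $z_0=0$. For $j\ge1$, let $z_j(\mathbf b)$ be the point closest to $0$ in the convex hull of the values of $z$ on the cell of $\mathcal P_j$ containing $\mathbf b$. Put $h_j=z_j-z_{j-1}$.

The partitions are nested. So each $h_j(\mathbf b)$ is zero or has the sign of $z(\mathbf b)$, and $\sum_jh_j=z$. In particular $|h_j|\le|z|$ and $h_j\ge-\Lambda\ge-w_j/2$.

We claim that (3) holds with $c=\mu+\beta gR$. Fix $\mathbf b$ and apply Lemma 4. In case (a), every $h_j\ge0$ and $w_j\ge w$, so

$$\sum_jw_j\ln(1+h_j/w_j)\ge\sum_jw\ln(1+h_j/w)\ge w\ln(1+z/w)\ge z-Q.$$

In case (b), we use $\ln(1+s)\ge s-s^2$ for $s\ge-1/2$. It then suffices to prove

$$\sum_jh_j^2/w_j\le Q+\mu+\beta gR.\tag{7}$$

Let $\pi_j=\min\{|z|,2^{1-k_j}Z\}^2/w_j$. By (b) and (6), $\pi_j\le(Q+\mu)/4$. Over the initial indices where the minimum is $|z|$, the sequence $\pi_j$ doubles at each step. Over the remaining indices it at least halves at each step. Hence $\sum_j\pi_j\le4\max_j\pi_j\le Q+\mu$.

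Since $|z|\le Z$, we have $h_1^2/w_1\le\pi_1$. For $j\ge2$, Lemma 2 gives

$$|h_j|\le|z-z_{j-1}|\le2^{-k_j}(Z+\alpha_jgR).$$

If $\alpha_jgR\le Z$, it follows that $h_j^2/w_j\le\pi_j$. Otherwise $|h_j|\le\alpha_jgR$ and $\alpha_jR>1$. Since $aR\le1$ on $\Omega_a$, this forces $\alpha_j=4^{-j}/D$. Then

$$\frac{h_j^2}{w_j}\le\frac{5\Lambda\,\alpha_jgR}{2^{11-j}\lambda_1}=10\cdot2^{-j-11}\beta gR\le2^{-j}\beta gR.$$

Summing over $j$ proves (7), and hence the claim. By (2), $c+\mathbb E_{p_t}z\le2\mu$. So Lemma 1 applies with $\Delta=2\mu$.

*Step 3: the entropy cost.* If $k_j<k<k_{j+1}$, then $w_j<2048(\lambda_k+\Lambda)$. Since the $w_j$ halve at each step,

$$\sum_{j\le m}w_jk_{j+1}\le2w_1+2\sum_{j\le m}w_j(k_{j+1}-k_j)\lesssim\sum_{k\le K}(\lambda_k+\Lambda).$$

Also $\varphi(1/\alpha_{j+1})\le j+1+\varphi(\min\{D,1/a\})$, and $\ln|\Theta|\lesssim Nk_{m+1}$. The logarithm of the size of a common refinement is at most the sum of the logarithms of the sizes. Because the $w_j$ halve, refining costs at most a factor 2 in the weighted sum. Lemma 2 therefore gives

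$$\sum_jw_j\ln|\mathcal P_j|\lesssim N\big[A(\mu)+\Lambda K+(\lambda_1+\Lambda)\varphi(\min\{D,1/a\})\big].$$

By (1), restricting the CRPs to $\Theta$ costs at most $T\Lambda\ln(1+1/n)\le N\Lambda$. Lemma 3(4) absorbs all the terms containing $\Lambda$. The regret is thus $\lesssim N(n\mu+A_{1/a}(\mu))$, and we optimize over $\mu$. □

**Theorem 2** *Let $u$ be a utility with $\Lambda<\infty$, and let $T\ge N\ge2$. Then*

$$V(\Omega_a)\gtrsim N\Phi(n,1)\quad(0\le a\le1/2),\qquad V(\Omega_0)\gtrsim N\Phi(n,e^N).$$

*Proof* We construct random markets on finite probability spaces and bound the expected regret from below. Unused days have $\mathbf x=\mathbf 1$.

*Step 1: three estimates.* By concavity, every window satisfies

$$u(y(1+d\varepsilon))-u(y)\ge d\sigma-\delta\qquad(|d|\le1).\tag{8}$$

Next, let $S$ be a sum of independent centered variables bounded by 3, with variance $v\ge1$. Then $\mathbb ES^4\le3v^2+9v\le12v^2$, and Hölder's inequality gives

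$$\mathbb E|S|\ge\sqrt{v/12}.\tag{9}$$

Finally, given a window and $\mu$, put $\lambda=\sigma^2/(\delta+\mu)$ and $\tau=\lfloor\sigma/(20(\delta+\mu))\rfloor^2$. Then

$$\tau\le\frac\lambda{400\mu},\qquad\frac{\sigma\sqrt\tau}{10}-\delta\tau\ge\frac{\sigma\sqrt\tau}{20}\ge\frac\lambda{400}-\frac\sigma{20}.\tag{10}$$

*Step 2: hiding the digits of the weights.* Form $M=\lfloor N/2\rfloor$ pairs of stocks. Take finitely many windows $(y_j,\varepsilon_j)$ with $\varepsilon_j\le8^{-j}$, and integers $\tau_j\ge0$. Stage $j$ lasts $M\tau_j$ days.

The reference portfolio $\mathbf c$ of stage $j$ gives the two stocks of pair $l$ the weights $\theta_{l,j}/M$ and $(1-\theta_{l,j})/M$, starting from $\theta_{l,1}=1/2$. On each day of the stage, draw stock $i$ with probability $c^i$ and set

$$\mathbf x=y_j\big((1-\kappa)\mathbf 1+\kappa\,\mathbf e^i/c^i\big),\qquad\kappa=8^j\varepsilon_j/4\le1/4.$$

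Every stock has mean return at most $y_j$. So the investor's conditional expected gain is at most $u(y_j)$.

When pair $l$ is drawn, let $\xi=1/\theta_{l,j}$ for its first stock and $\xi=-1/(1-\theta_{l,j})$ for its second. Let $S_{l,j}$ be the sum of these values over the stage. With $\operatorname{sign}0=1$, put

$$\theta_{l,j+1}=\theta_{l,j}+8^{-j}\operatorname{sign}S_{l,j}.$$

All the $\theta_{l,j}$ lie in $[5/14,9/14]$. Hence $|\xi|\le2.8$. Also $x^i\ge3y_j/4$ for all $i$ and $\bar x\le1.1y_j$, so $\mathbf x\in\Omega_{1/2}$.

Let $\mathbf b^*$ be the reference portfolio after the last stage, with parameters $\theta_l^*$. Then $8^j(\theta_l^*-\theta_{l,j})\operatorname{sign}S_{l,j}\in[6/7,8/7]$. When pair $l$ is drawn in stage $j$,

$$\mathbf b^*\cdot\mathbf x=y_j(1+d\varepsilon_j),\qquad d=8^j(\theta_l^*-\theta_{l,j})\,\xi/4\in[-1,1].$$

By (8), on these days $\mathbf b^*$ exceeds the level $u(y_j)$ by a total of at least $\frac3{14}\sigma_j|S_{l,j}|$, less $\delta_j$ per day. Given the earlier stages, the expected number of such days is $\tau_j$, and $S_{l,j}$ is centered with variance at least $4\tau_j$. By (9), whenever $M\sum_j\tau_j\le T$,

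$$V(\Omega_{1/2})\ge M\sum_j\Big(\frac{\sigma_j\sqrt{\tau_j}}{10}-\delta_j\tau_j\Big).\tag{11}$$

Take one stage, with $\tau_1=1$ and the window of Lemma 3(4) for $k=6$. That window has $\delta\le\sigma/32$, so

$$V(\Omega_{1/2})\gtrsim N\Lambda.\tag{12}$$

Now suppose $A(\mu)\le n\mu$. Take windows with $\sigma_j^2/(\delta_j+\mu)\ge\lambda_{3j}/2$, and durations as in (10). The stages fit into $T$ days, and $\sum_j\sigma_j\le\Lambda$. Letting the number of stages grow in (11) gives

$$V(\Omega_{1/2})\ge M\Big(\frac1{800}\sum_j\lambda_{3j}-\frac\Lambda{20}\Big).$$

By Lemma 3(2), $\sum_j\lambda_{3j}\ge A(\mu)/273$. Together with (12), this proves

$$A(\mu)\le n\mu\quad\Longrightarrow\quad V(\Omega_{1/2})\gtrsim NA(\mu).\tag{13}$$

*Step 3: the choice of $\mu$.* Let $L\in\{1,e^N\}$. Lemma 3 gives $A_L(\Lambda)\lesssim\Lambda$. If $n\Lambda<A_L(\Lambda)$, then $\Phi(n,L)\lesssim\Lambda$ and (12) suffices. Otherwise, by continuity, some $\mu$ satisfies $n\mu=A_L(\mu)$. Then $\Phi(n,L)\le2A_L(\mu)$, and (13) applies.

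For $L=1$ we have $A_1\lesssim A$. This proves the first assertion, since $\Omega_{1/2}\subseteq\Omega_a$.

For $L=e^N$, put $\psi=\varphi(\min\{D,e^N\})$. It remains to prove $V(\Omega_0)\gtrsim N\lambda_1\psi$, knowing that $\lambda_1\psi\le n\mu$. Two cases are immediate.

- If $\psi$ is below a fixed constant, then (13) suffices.
- Suppose $\lambda_1<4\Lambda$. From $n\mu\ge\lambda_1\ge\Lambda/272$ we get $D\le272^2n$. So $\lambda_1\psi\lesssim\Lambda\ln(2n)\lesssim\Phi(n,1)$, and the first assertion suffices.

We therefore assume that $\psi$ is large and $\lambda_1\ge4\Lambda$.

*Step 4: a window with small rise.* We claim that some window satisfies

$$\sigma\le\sqrt{\lambda_1\mu}=\Lambda/\sqrt D,\qquad\frac{\sigma^2}{\delta+\mu}\ge\frac{\lambda_1}{320}.\tag{14}$$

Start from a window with $\sigma^2/(\delta+\mu)\ge\lambda_1/2$. It has $\delta\le2\sigma^2/\lambda_1\le\sigma/2$. If its rise is too large for (14), let $k\ge1$ be least with $2^{-k}\sigma\le\sqrt{\lambda_1\mu}$. Then $4^k\mu\le4\sigma^2/\lambda_1$.

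Put $s=\varepsilon y$. Comparison with the chords over $[y,y+s]$ and $[y-s,y-s/2]$ shows that

$$(\sigma-\delta)/s\le u'\le(\sigma+3\delta)/s\quad\text{on }[y-s/2,\,y).$$

Lemma 3(3) now gives a window with rise in $[2^{-k}\sigma/8,\,2^{-k}\sigma]$ and defect at most $4^{-k}\delta/2$. Its ratio is at least $\sigma^2/(64(\delta/2+4^k\mu))\ge\lambda_1/320$. This proves (14). Fix such a window $(y,\varepsilon)$, with $\lambda$ and $\tau$ as in (10).

*Step 5: hiding the orders of magnitude of the weights.* Let $J=2^\nu$ be the largest power of 2 not exceeding $\min\{N/2,\log_{64}D\}$. Since $\psi$ is large, $\nu\ge1$ and $\psi\lesssim\nu\le2\psi$. Form $\Gamma=\lfloor N/(2J)\rfloor$ groups of $2J$ stocks, so that $N/4\le\Gamma J\le N/2$. Each group has a *pool*, which initially is the whole group.

Choose $y_0$ with $y_0u'(y_0)\ge\Lambda/2$, and put

$$\kappa=\frac{\varepsilon yu'(y)}{y_0u'(y_0)}\le\frac{4\sigma}\Lambda\le4\cdot8^{-J},\qquad W_j=\frac{8^{1-j}}\Gamma.$$

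There are $J$ stages. At the start of stage $j$, label the stocks of each pool by vectors $(s_{i,1},\dots,s_{i,\nu})\in\{\pm1\}^\nu$, using every label at least once. The stage consists of $\nu$ blocks of $2\Gamma\tau$ days. Each day of block $l$ is, with equal probabilities, of one of two types.

- *Test day.* Draw a uniform group and a fair sign $\xi$. Stocks $i$ in that group's pool return $y(1-\varepsilon)+y\varepsilon(1+\xi s_{i,l})/W_j$. All other stocks return $y(1-\varepsilon)$.
- *Fee day.* Stocks in any pool return $y_0(1+\kappa-8^{j-1}\kappa)$, which is positive. All other stocks return $y_0(1+\kappa)$.

For a given group, let $S_l$ be the sum of $\xi$ over its test days in block $l$. At the end of the stage, remove from its pool a stock with label $(\operatorname{sign}S_l)_{l\le\nu}$. The construction takes at most $N\nu\tau\le N\psi\lambda_1/(200\mu)\le T$ days.

We measure gains relative to $u(y)$ on test days and $u(y_0)$ on fee days. Suppose the investor's total weight on the pools is $\omega\Gamma W_j$. Her mean return on a test day is $y(1+\varepsilon(\omega-1))$. Her return on a fee day is $y_0(1-\kappa(\omega-1))$. By the tangent inequality, her conditional expected relative gain is at most

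$$\tfrac12(\omega-1)\big(\varepsilon yu'(y)-\kappa y_0u'(y_0)\big)=0.$$

In each group, let $\mathbf b^*$ put weight $\frac78W_j$ on the stock removed in stage $j$, and weight $W_{J+1}$ on a stock that is never removed. During stage $j$, its weight on each pool is exactly $W_j$. So its relative gain on fee days is zero.

On a test day of a given group in block $l$, the return of $\mathbf b^*$ is $y(1+\varepsilon\xi d_l)$, where

$$d_l=\sum_{i\in\text{pool}}b^{*i}s_{i,l}/W_j,\qquad|d_l|\le1,\qquad d_l\operatorname{sign}S_l\ge3/4.$$

The expected number of these days and the variance of $S_l$ both equal $\tau$. By (8) and (9), each of the $\Gamma J\nu$ combinations of group, stage and block contributes at least $\sigma\sqrt\tau/10-\delta\tau$ in expectation. We have $\nu\sigma\le\nu8^{-J}\Lambda\le\Lambda$, so (10) gives

$$V(\Omega_0)\ge N\nu\lambda/1600-N\Lambda/40.$$

With (12) and (14), this yields $V(\Omega_0)\gtrsim N\lambda_1\psi$. □

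Theorems 1 and 2 and Lemma 3(5) combine into our main result.

**Corollary 1** *Let $u$ be a utility with $\Lambda<\infty$, and let $T\ge N\ge2$.*

1. *If $T\le Ne^N$, then $V(\Omega_0)\asymp N\Phi(T/N,\infty)$.*
2. *For all such $T$, we have $N\Phi(n,\infty)/\varphi(n)\lesssim V(\Omega_0)\lesssim N\Phi(n,\infty)$.*
3. *For all such $T$ and $0<a\le1/2$, we have $N\Phi(n,1)\lesssim V(\Omega_a)\lesssim\varphi(1/a)\,N\Phi(n,1)$.*

*The implied constants do not depend on $u$, $N$, $T$ or $a$.*

## 5 A Strategy for a More Risk-Averse Investor

Let $\gamma>1$, $q=\gamma-1$ and $u(y)=-y^{-q}/q$. This is the utility with constant relative risk aversion $\gamma$. It has $\Lambda=\infty$, because the stakes grow without bound when all stocks crash together. We therefore work in $\Omega_*$. Gains there remain unbounded below, and all stocks but one may become worthless on any day.

**Theorem 3** *Let $\gamma>1$ and $T\ge N\ge2$. With suitable parameters, the chained WAA has regret $\lesssim_\gamma N^\gamma n^{1-1/\gamma}\varphi(n)^{1/\gamma}$ on $\Omega_*$.*

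*Proof* Put $\beta=\frac14(\varphi(n)/n)^{1/\gamma}\le\frac12$ and $\alpha=1/(2n)$. For each $j\ge1$ with $2^{j-1}\beta\le1/2$, take

$$\mathcal P_j=\Pi(j+3,\alpha),\qquad w_j=\big(N/(2^{j-1}\beta)\big)^q.$$

Add the partition into singletons, with temperature $w_m=(2N)^q$. Every $\mathbf b\in\Theta$ has $\mathbf b\cdot\mathbf x\ge\alpha\bar x$. So for $j<m$, Lemma 2 shows that returns within a cell of $\mathcal P_j$ differ by a factor of at most $1+2^{-j-2}$.

On $\Omega_*$ we have $\bar x\ge1/N$. Hence $Y=N\hat y$ satisfies $Y\ge\beta$ and $R\ge1/Y$, and $g=(N/Y)^q$. For every $w\ge g$,

$$u(\mathbf b\cdot\mathbf x)-u(\hat y)=g\,\frac{1-(1+r)^{-q}}q\le g\ln(1+r)\le w\ln(1+z/w).$$

We apply Lemma 1 with $c=0$ and only one nonzero $h_j$ on each day.

If $Y>1/2$, take $h_m=z$. Then $w_m\ge g$, and (2) gives $\mathbb E_{p_t}h_m\le2\beta(2N)^q$.

If $Y\le1/2$, choose $j$ with $2^{j-1}\beta\le Y<2^j\beta$, so that $w_j\ge g$. Let $h_j$ be the maximum of $z$ over each cell of $\mathcal P_j$. By the equality in (2), $\mathbb E_{p_t}z\le-\beta g/(2Y)\le-2^{-j-1}g$. Also $\mathbb E_{p_t}(1+r)\le1/(1-\beta)\le2$. Therefore

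$$\mathbb E_{p_t}h_j\le\mathbb E_{p_t}z+2^{-j-2}g\,\mathbb E_{p_t}(1+r)\le0.$$

So Lemma 1 applies with $\Delta=2\beta(2N)^q$. Comparison with the uniform portfolio shows that BCRP gains at least $-TN^q/q$. By (1), restricting to $\Theta$ therefore costs at most $((1+1/n)^q-1)TN^q/q\lesssim_\gamma N^\gamma$. By Lemma 2, the regret is

$$\lesssim_\gamma N^\gamma\Big(n\beta+\beta^{-q}\sum_{j\ge1}2^{-qj}(j+\varphi(n))+\ln(2n)\Big)\lesssim_\gamma N^\gamma n^{1-1/\gamma}\varphi(n)^{1/\gamma}.\qquad\square$$

**Theorem 4** *For every $\gamma>1$ there is an $n_0(\gamma)$ such that, for $N\ge2$ and $n\ge n_0(\gamma)$,*

$$V(\Omega_*)\gtrsim_\gamma N^\gamma n^{1-1/\gamma}\big(\ln\min\{N,\ln n\}\big)^{1/\gamma}.$$

*In particular, if $n_0(\gamma)\le n\le e^N$, then $V(\Omega_*)\asymp_\gamma N^\gamma n^{1-1/\gamma}(\ln\ln n)^{1/\gamma}$.*

*Proof* The strategy is deterministic, so the market may react to $\mathbf b_t$.

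First let $N<72$, and take $\rho\le1/4$. The market plays $\mathbf e^1$ every day, except that it plays $\mathbf e^2$ on the first day with $b_t^2<\rho$. If there is no such day, the regret is at least $T\rho$. Otherwise the regret against $(1-2\rho)\mathbf e^1+2\rho\mathbf e^2$ is at least $(1-2^{-q})\rho^{-q}/q-2^{\gamma+1}\rho T$. Taking $\rho$ to be a small multiple of $T^{-1/\gamma}$ proves the claim.

Now let $N\ge72$ and $M=\lfloor N/3\rfloor$. Let $J=12^\nu$ be the largest power of 12 not exceeding $\min\{M/2,(\log_2n)/(2\gamma)\}$, and put $\rho=(\nu/n)^{1/\gamma}$. For $n\ge n_0(\gamma)$,

$$\nu\ge1,\qquad\nu\asymp_\gamma\ln\min\{N,\ln n\},\qquad2^{J+2}\rho\le1.$$

Call $M$ of the stocks *ordinary*. From the others, form $\Gamma=\lfloor M/(2J)\rfloor$ groups of $2J$ *target* stocks. At least $M$ stocks remain, and we call them *spare*.

Each group passes through phases $j=1,\dots,J$ and is then *finished*. It has a pool, which initially is the whole group. Each phase starts with a set of $J$ *candidates* taken from the pool. Put $v_j=2^{-j}/\Gamma$.

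On each day, the market uses the first rule that applies.

1. *The investor holds at least $\rho$ in spare stocks.* Her least weighted ordinary stock returns 1, all targets return $1/M$, and all other stocks return 0.
2. *She holds less than $3v_j$ in the pool of some unfinished group that is in phase $j$.* Keep as candidates only the least weighted twelfth of that group's candidates. These return $4\rho/(Mv_j)$, which is at most 1. Her least weighted spare stock returns 1, and all other stocks return 0. If only one candidate is left, remove it from the pool and end the phase.
3. *Otherwise.* The returns are as in rule 1, except that the pools of all unfinished groups return 0.

Every such vector lies in $\Omega_*$. After day $T$, define $\mathbf b^*$ as follows. In each group, it puts weight $v_j$ on the stock removed in each completed phase $j$. If phase $j$ is still in progress, it puts weight $v_j$ on one current candidate. The remaining weight is spread equally over the ordinary stocks.

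We compare the daily gains of $\mathbf b^*$ and the investor.

- Under rule 1, $\mathbf b^*$ returns $1/M$, and the investor returns at most $(1-\rho)/M$. The regret is at least $M^q\rho$.
- Under rule 2, the investor holds less than $v_j/4$ in the remaining candidates and less than $\rho/M$ in the chosen spare stock. So she returns at most $2\rho/M$, while $\mathbf b^*$ returns at least $4\rho/M$. The regret is $\gtrsim_\gamma(M/\rho)^q$.
- Under rule 3, let $s$ be the sum of the current values $v_j$ over the unfinished groups. Then $\mathbf b^*$ returns at least $(1-2s)/M$, and the investor returns at most $(1-3s)/M$. The regret is at least $M^qs$. While at least half of the groups are unfinished, $s\ge2^{-J-1}\ge\rho$.

Thus no day has negative regret. If fewer than half of the groups ever finish, every day has regret $\gtrsim_\gamma M^q\rho$. Otherwise rule 2 is used at least $\Gamma J\nu/2\ge M\nu/8$ times. Hence

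$$V(\Omega_*)\gtrsim_\gamma M^q\min\{T\rho,\ M\nu\rho^{-q}\}\gtrsim_\gamma N^\gamma n^{1-1/\gamma}\nu^{1/\gamma}.$$

The last assertion follows by comparison with Theorem 3. □

For fixed $N$, the smallest learning rate $1/w_1$ in Theorem 3 has order $T^{-(1-1/\gamma)}$, up to a doubly logarithmic factor. The square-root learning rate of WAAC thus corresponds to relative risk aversion 2.

## 6 Examples

We first identify the investors for whom Cover's rate is attainable.

**Corollary 2** *Fix a utility $u$, $N\ge2$ and $0\le a\le1/2$. Then $V(\Omega_a)=O(\ln T)$ as $T\to\infty$ if and only if $u$ is exp-concave. No utility has $V(\Omega_a)=o(\ln T)$.*

*Proof* Sufficiency is known (Hazan et al. 2007), and it also follows from (4). If $e^{\eta u}$ is concave, then $\Lambda\le1/\eta$ and $\eta\delta\ge\ln\cosh(\eta\sigma)\ge\eta^2\sigma^2/3$. Thus $\lambda_k\le3/\eta$. Taking $\mu=\Lambda/n$ and using Lemma 3 gives $\Phi(n,\infty)\lesssim\eta^{-1}\ln(2n)$.

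Conversely, suppose $V(\Omega_a)=O(\ln T)$. Then $\Lambda<\infty$, and $\Phi(n,1)=O(\ln n)$ by Theorem 2. Let $u$ have a second-order expansion at $y$, as it does almost everywhere, and suppose $u'(y)>0$. Fix $0<P<u'(y)^2/|u''(y)|$, where the right side may be infinite. For small $\varepsilon$,

$$\sigma^2\ge(yu'(y)\varepsilon)^2/2,\qquad\delta\le(yu'(y)\varepsilon)^2/(2P).$$

If $\mu\le n^{-1/2}$, then $\lambda_k\ge P/2$ for $\frac14\log_2n-O(1)$ values of $k$. If $\mu>n^{-1/2}$, then $n\mu>\sqrt n$. So $\liminf\Phi(n,1)/\log_2n\ge P/8$.

Hence $u''\le-\eta u'^2$ almost everywhere for some $\eta>0$. The singular part of $u''$ is nonpositive, so $e^{\eta u}$ is concave.

The last assertion follows from Theorem 2 and Lemma 3(4). □

Table 1 lists further rates. For $p>2$, the utility $u_p$ is defined by

$$1/u_p'(y)=1+\int_0^y\min\{|s-1|^{p-2},1\}\,ds.$$

It is strictly concave, but its risk aversion vanishes at $y=1$.

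**Table 1** Minimax regret for large $n=T/N\le e^N$, up to constants depending only on the utility

| Utility | Market | Minimax regret |
|---|---|---|
| $\ln y$, $\ -e^{-y}$, $\ -\max\{1-y,0\}^2$ | $\Omega_0$ | $N\ln n$ |
| $\tanh y$ | $\Omega_0$ | $Nn^{1/4}(\ln\ln n)^{3/4}$ |
| $u_p$ | $\Omega_0$ | $Nn^{\frac{p-2}{2p-2}}(\ln n)^{\frac p{2p-2}}$ |
| $\min\{y,1\}$ | $\Omega_0$ | $N\sqrt n$ |
| $-y^{1-\gamma}$, $\gamma>1$ | $\Omega_*$ | $N^\gamma n^{1-1/\gamma}(\ln\ln n)^{1/\gamma}$ |

The utilities in the first row are exp-concave, and the last row is Theorem 4. For the other rows we evaluate (4). We use the fact that $\sigma^2/\delta$ is bounded on any region where $u$ is exp-concave.

For $\tanh y$, windows with $y\le1$ have $\sigma\asymp y\varepsilon$ and $\delta\asymp y^3\varepsilon^2$. Windows with $y>1$ lie in an exp-concave region. So $\lambda_k\asymp(4^k\mu)^{-1/3}$ when $4^k\mu\le1$, and Lemma 3(1) bounds the remaining terms. For small $\mu$, this gives $A_\infty(\mu)\asymp\mu^{-1/3}\ln\ln(1/\mu)$.

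For $u_p$, windows meeting $[0.9,1.1]$ have $\sigma\asymp_p\varepsilon$ and $\delta\gtrsim_p\varepsilon^p$, with $\delta\asymp_p\varepsilon^p$ at $y=1$. The other windows lie in exp-concave regions. So $\lambda_k\asymp_p\mu^{2/p-1}$ when $2^{-k}\ge\mu^{1/p}$. For small $\mu$, this gives $A_\infty(\mu)\asymp_p\mu^{2/p-1}\ln(1/\mu)$.

For $\min\{y,1\}$, we have $\lambda_k\asymp4^{-k}/\mu$ and $D\asymp1$, so $A_\infty(\mu)\asymp1/\mu$.

In each case, minimizing $n\mu+A_\infty(\mu)$ gives the entry in the table.

## 7 Conclusions

This paper extends the theory of universal portfolios from the logarithm to every nonconstant, concave, nondecreasing utility of the daily return. In the unrestricted market, the minimax regret against BCRP is finite exactly when $yu'(y)$ is bounded. It then has order $N\Phi(T/N,\infty)$ for $N\le T\le Ne^N$, with absolute constants. For power utility with $\gamma>1$ in the normalized market, we obtain the exact order when $T/N$ is large and at most $e^N$. The chained WAA attains both rates.

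Three questions remain open. For $T>Ne^N$, our bounds on $\Omega_0$ and $\Omega_*$ may differ by a doubly logarithmic factor. The case $T<N$ is not treated. Finally, the chained WAA uses exponentially many experts, and we do not know whether the same rates can be reached in polynomial time.
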